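\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zs}{\mathbb{Z}\setminus\{0\}}

\begin{document}
\title{Spectral Convergence of Complexon Shift Operators via Bounded Test Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complexons describe the limits of dense simplicial complexes. Zhang, Jian, Ji, Tay and Wen attached a complexon shift operator (CSO) to each dimension of a complexon, and showed that its eigenvalues and Fourier transform converge along convergent sequences. In this paper, we give a short proof of both theorems that assumes only the spectral theorem for Hilbert--Schmidt operators. The cut distance controls a CSO on bounded signals, and signals spanned by leading eigenfunctions are bounded. It is therefore enough to compare two CSOs on one such signal. No cycle densities, compactness arguments or operator norm estimates are needed. The proof also shows that the error in a fixed nonzero eigenvalue is at most linear in the cut distance, and that the Fourier transforms converge in $\ell^2$. Two examples illustrate the eigenvalue bound.
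\end{abstract}

\section{Introduction}

Graph signal processing analyzes data on a network through the eigendecomposition of a shift operator \cite{Ort}. It has been extended to simplicial complexes, which record relations among several nodes \cite{Bar}, and to graphons, which model large graphs \cite{Ruiz}. Complexons \cite{RS} combine the two extensions. Zhang, Jian, Ji, Tay and Wen \cite{Zhang} introduced the complexon shift operator (CSO) and proved two transferability theorems, one for its eigenvalues and one for its Fourier transform. Their proofs pass to a marginal graphon and then invoke \cite[Theorem 6.7]{BCLSV} and \cite[Lemma 3]{Ruiz}, where the spectral analysis takes place. A similar reduction for hypergraphs appears in \cite{BKNZ}.

Three routes to these graphon results are known to us. The first recovers the eigenvalues from their power sums, which are cycle densities \cite{BCLSV,Lov}. The second, due to Szegedy \cite{Sze}, extracts weakly convergent subsequences of eigenfunctions and identifies their limits. It underlies the general Fourier convergence theorem of \cite{GJK}.

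The third route is the shortest. It starts from the fact that the cut norm controls bounded test functions. It upgrades this to a bound on the $L^2$ operator norm, for instance by interpolation \cite{Jan} or by estimating the row sums of $A^*A$ \cite{Nik}. It then applies Weyl's inequality for eigenvalues \cite{Nik,HR} and a perturbation theorem for eigenspaces \cite{Ruiz}.

In this work, we show that the upgrade is unnecessary. The dimension count behind Weyl's inequality uses a single test vector, and that vector is already bounded. Our contributions are the following:
\begin{itemize}
\item We prove the eigenvalue theorem of \cite{Zhang} by evaluating two quadratic forms at one bounded signal.
\item We obtain from the same step an error bound that is linear in the cut distance at each nonzero eigenvalue.
\item We prove the convergence of eigenspaces from one residual estimate. The Fourier theorem of \cite{Zhang} then follows from Parseval's identity, with no separate treatment of the coefficients outside the band.
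\end{itemize}

The ingredients have earlier sources. The estimate for bounded test functions goes back to Frieze and Kannan \cite{FK}; see \cite[Lemma 9]{Nik}. Applying it to marginals is the idea of \cite[Lemma 1]{Zhang}. Szegedy bounded a single eigenfunction and tested the cut norm on it within his compactness argument \cite[Lemmas 1.4 and 1.10]{Sze}. This is the closest precedent for our proof. The dimension count is that of Courant and Fischer \cite{HJ}, and the residual argument is the elementary one-vector case of Davis and Kahan \cite{DK}. What we add is their direct combination and the resulting inequality \eqref{eq:main}, which we have not seen stated elsewhere. Each ingredient is proved below.

\section{Preliminaries}

In this section, we fix notation for integral operators and simplicial complexes. All functions are real and Borel measurable, and $\ip{\cdot}{\cdot}$ is the inner product of $L^2([0,1])$.

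\subsection{Graphon And Its Shift Operator}

A graphon is a symmetric function $K:[0,1]^2\to[0,1]$. Its shift operator is $Tf(x)=\int_0^1K(x,y)f(y)\ud y$. By the spectral theorem, $L^2([0,1])$ has an orthonormal basis $(\varphi_m)$ with $T\varphi_m=\lambda_m\varphi_m$. For each $c>0$, only finitely many $m$ satisfy $|\lambda_m|\ge c$, and
\begin{equation}\label{eq:exp}
K(x,y)=\sum_m\lambda_m\varphi_m(x)\varphi_m(y)\quad\text{in }L^2([0,1]^2).
\end{equation}
As usual, the eigenvalues are listed with multiplicity as
\[
\lambda_1\ge\lambda_2\ge\dots\ge0\ge\dots\ge\lambda_{-2}\ge\lambda_{-1}.
\]
The positive and the negative lists are padded with zeros if they are finite. When $\lambda_i\ne0$, the label $i$ goes to a basis vector with that eigenvalue. The basis vectors in $\ker T$ receive other labels in any way, with extra labels added if needed.

\subsection{Simplicial Complex}

A simplicial complex $F$ on nodes $v_1,\dots,v_N$ is a family of sets of nodes that contains all singletons and is closed under taking subsets. Its members of size $d+1$ are its $d$-simplices. A signal on $F$ is a vector $\mathbf{s}\in\mathbb{R}^N$.

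\section{Complexon with Vertex Signals}

In this section, we recall the definitions from \cite{RS,Zhang}.

\begin{Definition}[Complexon]
A $D$-dimensional complexon $W$ is a family of symmetric functions $W^{(d)}:[0,1]^{d+1}\to[0,1]$, $0\le d\le D$, with $W^{(0)}\equiv1$. A complexon signal is a pair $(W,X)$ with $X\in L^2([0,1])$.
\end{Definition}

A signal $(F,\mathbf{s})$ induces a complexon signal as follows. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ of equal length. On $I_{j_0}\times\dots\times I_{j_d}$, let $W_F^{(d)}$ be $1$ if $\{v_{j_0},\dots,v_{j_d}\}$ is a $d$-simplex of $F$, and $0$ otherwise. The induced signal is $\sum_j\mathbf{s}_j\one_{I_j}$.

\begin{Definition}[Cut Distance]
For complexons $V,W$ and $1\le d\le D$, put
\begin{align*}
d_{\square,d}(V,W)&=\sup_{A_0,\dots,A_d}\Big|\int_{A_0\times\dots\times A_d}\big(V^{(d)}-W^{(d)}\big)\Big|,\\
\delta_{\square,d}(V,W)&=\inf_\phi d_{\square,d}(V,W^\phi).
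\end{align*}
Here the $A_j$ are Borel subsets of $[0,1]$, the maps $\phi:[0,1]\to[0,1]$ are measure preserving, and $W^\phi$ is obtained by applying $\phi$ to every argument of $W$.
\end{Definition}

\begin{Definition}[Complexon Shift]
The CSO $T_W^{(d)}$ is the shift operator of the marginal graphon
\[
\overline{W}(x,y)=\int_{[0,1]^{d-1}}W^{(d)}(x,y,z)\ud z,
\]
where $\overline{W}=W^{(1)}$ if $d=1$.
\end{Definition}

From now on, we fix an arbitrary $d\in\{1,\dots,D\}$. We write $T_W$ for $T_W^{(d)}$ and $\lambda_i(W)$ for its eigenvalues. All hypotheses below are needed only at this dimension.

\section{Fourier Transform}

In this section, we recall the Fourier transform and the two conditions under which it is studied in \cite{Zhang}.

\begin{Definition}
Let $(\varphi_m)$ be the eigenbasis of $T_W$. The Fourier transform of $(W,X)$ is given by $[\hat X]_m=\ip{X}{\varphi_m}$. A label that is not in use has coefficient $0$.
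\end{Definition}

\begin{Definition}
The complexon $W$ is non-derogatory if every nonzero eigenvalue of $T_W$ is simple. For $c>0$, the signal $X$ is $c$-bandlimited if $[\hat X]_m=0$ whenever the eigenvalue of $\varphi_m$ has absolute value below $c$.
\end{Definition}

\section{Convergence}

In this section, we state the results. We begin with the eigenvalues. The last assertion of the following theorem is \cite[Theorem 1]{Zhang}.

\begin{Theorem}[Convergence of eigenvalues]\label{thm:eig}
Let $V,W$ be complexons, let $i\in\Zs$, and put $M=\max\{|\lambda_i(V)|,|\lambda_i(W)|\}$. Then
\begin{equation}\label{eq:main}
M^2\,|\lambda_i(V)-\lambda_i(W)|\le4\,\delta_{\square,d}(V,W).
\end{equation}
In particular, if simplicial complexes $F_n$ satisfy $\delta_{\square,d}(W_{F_n},W)\to0$, then $\lambda_i(W_{F_n})\to\lambda_i(W)$ for every $i\in\Zs$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:eig}.
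\end{proof}

Eigenfunctions depend on how the nodes are labeled, so the remaining results use the labeled distance. For a sequence of complexons $W_n$, we denote the eigenpairs of $T_{W_n}$ by $(\lambda_{m,n},\varphi_{m,n})$ and those of $T_W$ by $(\lambda_m,\varphi_m)$. We choose signs so that
\begin{equation}\label{eq:sign}
\ip{\varphi_{i,n}}{\varphi_i}\ge0\quad\text{whenever }\lambda_i\ne0\text{ and }\lambda_{i,n}\ne0.
\end{equation}
Such a choice is implicit in \cite{Zhang}. It cannot be avoided, since changing the sign of an eigenfunction changes the sign of its Fourier coefficient.

\begin{Proposition}[Convergence of eigenspaces]\label{prop:space}
Suppose that $d_{\square,d}(W_n,W)\to0$. Let $\lambda\ne0$ be an eigenvalue of $T_W$, and let $\mathcal I=\{i:\lambda_i=\lambda\}$. Let $P$ and, for large $n$, $P_n$ be the orthogonal projections onto the spans of $(\varphi_i)_{i\in\mathcal I}$ and $(\varphi_{i,n})_{i\in\mathcal I}$. Then $P_n\to P$ in Hilbert--Schmidt norm. If $\mathcal I=\{i\}$, then $\norm{\varphi_{i,n}-\varphi_i}_2\to0$.
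\end{Proposition}
\begin{proof}
See Appendix~\ref{app:space}.
\end{proof}

\begin{Definition}\label{def:conv}
Signals $(F_n,\mathbf{s}_n)$ converge to $(W,X)$ if their nodes can be relabeled so that the induced complexon signals $(W_n,X_n)$ satisfy $d_{\square,d}(W_n,W)\to0$ and $\norm{X_n-X}_2\to0$.
\end{Definition}

The next theorem is \cite[Theorem 2]{Zhang}, with $\ell^2$ convergence in place of pointwise convergence.

\begin{Theorem}[Convergence of Fourier transform]\label{thm:four}
Let $(F_n,\mathbf{s}_n)$ converge to $(W,X)$, with $(W_n,X_n)$ as in Definition~\ref{def:conv}. Suppose that
\begin{itemize}
\item $W$ is non-derogatory;
\item $X$ is $c$-bandlimited for some $c>0$.
\end{itemize}
Then the Fourier transforms $\hat X_n$ of $(W_n,X_n)$ converge to $\hat X$ in $\ell^2$, and hence pointwise.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

\section{Examples}

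\subsection{Rate of Eigenvalue Convergence}

The first experiment of \cite{Zhang} takes $d=2$ and $W^{(2)}(x,y,z)=(x+y+z)/3$. Here $\lambda_1(W)=\frac14+\frac{\sqrt{93}}{36}>\frac12$. Thus \eqref{eq:main} gives, for every simplicial complex $F$,
\[
|\lambda_1(W_F)-\lambda_1(W)|\le16\,\delta_{\square,2}(W_F,W).
\]
In general, write $\delta$ for the cut distance. The operator norm route gives an error of order $\delta^{1/2}$ \cite{Nik,HR}, while \eqref{eq:main} gives one of order $\delta$ at a fixed nonzero eigenvalue. Near zero the earlier bound is the better one, since \eqref{eq:main} gives only $(4\delta)^{1/3}$ uniformly in $i$.

\subsection{Sharpness of the Weight}

The weight $M^2$ in \eqref{eq:main} cannot be replaced by $M^p$ with $p<2$, whatever the constant. Take $d=1$ and $0<a<1$. Let $W^{(1)}$ indicate that at least one argument lies in $[0,a]$, and let $V^{(1)}$ indicate that exactly one does. Then $\delta_{\square,1}(V,W)\le a^2$. Put $b=\sqrt{a(1-a)}$. On the normalized indicators of $[0,a]$ and $(a,1]$, the two CSOs have matrices
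\[
\begin{pmatrix}a&b\\ b&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&b\\ b&0\end{pmatrix},
\]
and both vanish on the orthogonal complement. Hence $\lambda_1(V)=b$ and $\lambda_1(W)\ge b+a/2$. For $0\le p<2$, the product $M^p|\lambda_1(V)-\lambda_1(W)|$ is at least $ab^p/2$, which is not $O(a^2)$ as $a\to0$.

\section{Conclusion}

We derived the convergence of the eigenvalues, eigenspaces and Fourier transforms of CSOs by testing the operators only on bounded signals, where the cut distance applies directly. The argument needs no results from graph limit theory. The case $d=1$ gives a proof of the corresponding statements for graphons.

\appendices

\section{Proof of Theorem~\ref{thm:eig}}\label{app:eig}

We first record two elementary estimates.

\begin{Lemma}\label{lem}
Let $V,W$ be complexons and $\varepsilon=d_{\square,d}(V,W)$.
\begin{enumerate}
\item For all bounded $f$ and $g$,
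\begin{equation}\label{eq:test}
|\ip{(T_W-T_V)f}{g}|\le4\varepsilon\norm{f}_\infty\norm{g}_\infty.
\end{equation}
\item If $f$ is a linear combination of eigenfunctions of $T_W$ whose eigenvalues have absolute value at least $c>0$, then
\begin{equation}\label{eq:sup}
\norm{f}_\infty\le\norm{f}_2/c.
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
For $f=\one_A$ and $g=\one_B$, the inner product in \eqref{eq:test} is the integral of $W^{(d)}-V^{(d)}$ over $B\times A\times[0,1]^{d-1}$, so its absolute value is at most $\varepsilon$. In general, scale so that $|f|,|g|\le1$. Write $f=\int_0^1(\one_{\{f>s\}}-\one_{\{f<-s\}})\ud s$, and likewise for $g$. The inner product becomes an average of signed sums of four terms of the kind just bounded.

For \eqref{eq:sup}, write $f=\sum_ja_j\varphi_j$ and $h=\sum_ja_j\varphi_j/\lambda_j$, so that $f=T_Wh$. Since $|\overline W|\le1$, we have $\norm{f}_\infty\le\norm{h}_1\le\norm{h}_2\le\norm{f}_2/c$.
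\end{proof}

Now we turn to the theorem. We first prove \eqref{eq:main} with $\varepsilon=d_{\square,d}(V,W)$ in place of $\delta_{\square,d}(V,W)$. Let $i\ge1$; for negative $i$, apply the same argument to $-T_V$ and $-T_W$. By symmetry, we may assume that $M=\lambda_i(W)>\lambda_i(V)\ge0$.

The first $i$ eigenfunctions of $T_W$ span a space of dimension $i$. At most $i-1$ basis vectors of $T_V$ have eigenvalue greater than $\lambda_i(V)$, so this space contains a unit vector $f$ orthogonal to all of them. Then
\[
\ip{T_Wf}{f}\ge\lambda_i(W),\qquad\ip{T_Vf}{f}\le\lambda_i(V),
\]
and $\norm{f}_\infty\le1/M$ by \eqref{eq:sup}. Subtracting and using \eqref{eq:test},
\[
\lambda_i(W)-\lambda_i(V)\le\ip{(T_W-T_V)f}{f}\le4\varepsilon/M^2,
\]
as required.

Next, let $\phi$ be measure preserving. The marginal of $W^\phi$ is $\overline W(\phi(x),\phi(y))$. It has the expansion \eqref{eq:exp} with the same $\lambda_m$ and the orthonormal functions $\varphi_m\circ\phi$. Hence $\lambda_i(W^\phi)=\lambda_i(W)$. Applying the bound above to $V$ and $W^\phi$ and taking the infimum over $\phi$ gives \eqref{eq:main}.

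Finally, $\lambda_i(V)$ and $\lambda_i(W)$ lie on the same side of $0$, so they differ by at most $M$. Thus $|\lambda_i(V)-\lambda_i(W)|^3\le4\delta_{\square,d}(V,W)$, which proves the convergence. \hfill$\square$

\section{Proof of Proposition~\ref{prop:space}}\label{app:space}

Put $\varepsilon_n=d_{\square,d}(W_n,W)$. We treat $\lambda>0$; otherwise, negate the operators. Write $\mathcal I=\{p,\dots,q\}$. Choose $\gamma>0$ such that $\lambda_{q+1}<\lambda-\gamma$ and, if $p>1$, $\lambda_{p-1}>\lambda+\gamma$. By \eqref{eq:main}, for large $n$ these inequalities also hold for $\lambda_{q+1,n}$ and $\lambda_{p-1,n}$, and $\lambda_{q,n}>0$. Since the eigenvalues are ordered and $\lambda_{q+1,n}\ge0$, every basis vector of $T_{W_n}$ with label outside $\mathcal I$ has eigenvalue at distance at least $\gamma$ from $\lambda$.

Fix $i\in\mathcal I$ and consider the residual
\[
g=(T_{W_n}-\lambda)\varphi_i=(T_{W_n}-T_W)\varphi_i.
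\]
Expanding $\varphi_i$ in the eigenbasis of $T_{W_n}$ gives $\norm{g}_2\ge\gamma\norm{\varphi_i-P_n\varphi_i}_2$. Also $\norm{g}_\infty\le\norm{\varphi_i}_1\le1$, because $|\overline{W_n}-\overline W|\le1$. So \eqref{eq:test} and \eqref{eq:sup} give
\[
\gamma^2\norm{\varphi_i-P_n\varphi_i}_2^2\le\norm{g}_2^2=\ip{(T_{W_n}-T_W)\varphi_i}{g}\le\frac{4\varepsilon_n}{\lambda}.
\]
As $P_n$ and $P$ have the same rank,
\[
\norm{P_n-P}_{\mathrm{HS}}^2=2\sum_{i\in\mathcal I}\norm{\varphi_i-P_n\varphi_i}_2^2\to0.
\]
If $\mathcal I=\{i\}$, then $t=\ip{\varphi_{i,n}}{\varphi_i}$ lies in $[0,1]$ by \eqref{eq:sign}, and
\begin{align*}
\norm{\varphi_{i,n}-\varphi_i}_2^2&=2(1-t)\le2(1-t^2)\\
&=2\norm{\varphi_i-P_n\varphi_i}_2^2\to0.\tag*{$\square$}
\end{align*}

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

The set $\mathcal C=\{i:|\lambda_i|\ge c\}$ is finite, and $X=\sum_{i\in\mathcal C}[\hat X]_i\varphi_i$ because $X$ is $c$-bandlimited. For large $n$, put
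\[
Y_n=\sum_{i\in\mathcal C}[\hat X]_i\,\varphi_{i,n}.
\]
Each $\lambda_i$ with $i\in\mathcal C$ is simple, so $Y_n\to X$ in $L^2$ by Proposition~\ref{prop:space}. The Fourier transform of $(W_n,Y_n)$ is exactly $\hat X$. Parseval's identity therefore gives
\[
\norm{\hat X_n-\hat X}_{\ell^2}=\norm{X_n-Y_n}_2\to0.\tag*{$\square$}
\]

\begin{Remark}
If $\lambda_i$ is simple and nonzero, Proposition~\ref{prop:space} gives $[\hat X_n]_i=\ip{X_n}{\varphi_{i,n}}\to[\hat X]_i$ for every $X\in L^2([0,1])$, bandlimited or not. For graphons, the corresponding fact is known from \cite{GJK}.
\end{Remark}

\end{document}
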